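\documentclass[10pt,journal,compsoc,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title{Rate, Distortion and Encoder Size in Coding for Machines: The Exact Trade-off for Gaussian Inputs and Wide Random Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{%
\begin{abstract}
Coding for machines is needed because an edge device cannot hold the model that analyses its data. Yet the usual rate-distortion functions for machines allow the encoder to run the whole model. In this paper, we limit the size of the encoder, meaning the amount of information it stores about the model, and determine the exact asymptotic trade-off between size, rate and task distortion. The input is a white Gaussian vector of growing dimension. The model is a wide random network of any fixed depth, ending in a bottleneck of fixed size that feeds an arbitrary backend. Codes have fixed length, and distortion is averaged over inputs and weights. The loss is squared error at the bottleneck, or any bounded task loss with a mild continuity property, such as classification error. We prove that every encoder leaves the decoder with Gaussian uncertainty of at least an explicit covariance, and that a simple two-part codec attains this bound. In this setting, distilling a wide hidden layer of any depth is no better than quantising the input, while distilling the bottleneck with a weighted squared error is as good as supervised design.
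\end{abstract}
\begin{IEEEkeywords}
Rate-Distortion Theory, Coding for Machines, Split Computing, Encoder Complexity, Distillation, Random Networks.
\end{IEEEkeywords}}

\maketitle
\IEEEdisplaynontitleabstractindextext

\section{Introduction}

A growing share of recorded images and sound is examined only by neural networks. These networks are often too large for the device that records the data, so the device sends a compressed message to a server, which completes the analysis. The design of this message is known as \emph{coding for machines} (CfM).

Harell \textit{et al.}~\cite{harell} developed a rate-distortion theory for this setting. They considered codecs that reconstruct the input (\emph{full-input} coding), compress an internal layer (\emph{model splitting}), or produce an internal layer straight from the input (\emph{direct} coding). Under mild conditions all three have the same rate-distortion function, so the layer at which the model is cut is irrelevant. What matters is the \emph{distillation point}, the layer at which distortion is measured during design. They left open whether deeper distillation points are better, and hypothesised that the narrowest layer is the best one.

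The codec that illustrates their equivalence computes the label on the device and sends it. A binary classification task then costs at most one bit, however difficult it is. But a device that could do this would need no server. Indeed, the experiments of~\cite{harell} show that the cut point matters once the encoder is kept small. The question that remains is therefore: \emph{what rate does a task require when the encoder can hold only part of the model?} A converse must cover every way of summarising the model, together with every way of using that summary on the input.

We answer this question exactly for white Gaussian inputs and wide random networks with a bottleneck of fixed size. All results concern fixed-length codes and average distortion, in the limit of large input dimension $n$. Within this setting, our contributions are:
\begin{itemize}
\item We find the optimal task distortion at every rate proportional to $n$ and every encoder size proportional to a power $n^j$, as well as between these scales. It has a closed form for squared error and for classification by the sign of one neuron.
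\item We prove a converse that does not depend on the task. Whatever the encoder does, the decoder's error at the bottleneck contains an independent Gaussian component of explicit covariance.
\item We attain the bound with an encoder that uses $O(n^j)$ arithmetic operations. It sends an ordinary quantisation of the input, followed by a short correction computed from a compressed model.
\item We settle both questions on distillation for this model. Depth brings no gain across the wide layers, and weighted distillation at the bottleneck is optimal for every task we consider.
\end{itemize}

Section~\ref{sec:theory} reviews earlier work, formulates the problem and states the theorems. Section~\ref{sec:design} draws their consequences for design, and Section~\ref{sec:end} concludes. Proofs are in the appendices. Logarithms are natural, $|\cdot|$ is the Euclidean norm of a vector, matrix or tensor, and $\preceq$ is the positive semidefinite order.

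\section{Rate-Distortion Theory for Encoders of Limited Size}\label{sec:theory}

\subsection{Introduction}

The theory of~\cite{harell} builds on~\cite{choi,pcs}, and Dubois \textit{et al.}~\cite{dubois} treat families of invariant tasks. Baji\'c~\cite{bajic} finds that practical codecs can lie orders of magnitude above the resulting rate-accuracy bounds. Enttsel and Corlay~\cite{enttsel} give limits for an encoder that observes a specified output of a specified model, and identify encoder complexity as one cause of the remaining gap. De Andrade \textit{et al.}~\cite{andrade} bound the rates achievable with restricted entropy models. The trade-off between rate, accuracy and encoder size is measured experimentally in~\cite{sc2}. To our knowledge, the optimum over all encoders of a given size has not been determined for a high-dimensional nonlinear model.

Our formulation is a lossy version of asymmetric communication complexity~\cite{mnsw}, in which one party holds a function and the other holds its argument. Miltersen~\cite{miltersen} proved lower bounds of this kind for exact evaluation of polynomials over finite fields. A related trade-off between partial knowledge of a task and the size of a retained state appears in~\cite{katende}. For a single inner product, Chakrabarti and Regev~\cite{cr} show that linear communication is necessary, and Ordentlich and Polyanskiy~\cite{op} find optimal quantisers for matrix products. Kipnis and Reeves~\cite{kr} show that the error of a random spherical code acts like Gaussian noise. Our converse has to apply to all codes, including those adapted to the model. Finally, the dependence of our answer on the scales $n^j$ resembles the staircase found by Ghorbani \textit{et al.}~\cite{gmmm} in kernel and random-feature regression.

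\subsection{Problem Formulation}

The input is $X\sim\mathcal N(0,I_n)$. As in~\cite{harell}, the task model is a composition
\[
X\ \xrightarrow{\ g\ }\ Y\ \xrightarrow{\ h\ }\ T .
\]
We call $Y\in\R^k$ the \emph{bottleneck}. Its dimension $k$ and the backend $h$ are fixed as $n$ grows.

\subsubsection{The frontend}
Fix a series $\kappa(\rho)=\sum_{i\ge1}c_i\rho^i$ with $c_i\ge0$ and $\kappa(1)=1$. Put $N_i=\binom ni$ and
\begin{equation}\label{eq:canonical}
\Phi_i(x)=N_i^{-1/2}\Big(\prod_{a\in J}x_a\Big)_{J\subseteq\{1,\dots,n\},\ |J|=i},
\qquad
g^\circ(x)=\sum_{1\le i\le n/2}\sqrt{c_i}\;G_i\Phi_i(x),
\end{equation}
where the matrices $G_i\in\R^{k\times N_i}$ have independent standard Gaussian entries. Thus $c_i$ is the share of the variance carried by interactions of order $i$.

A \emph{wide frontend with kernel $\kappa$} is a sequence of random functions $g:\R^n\to\R^k$ such that
\begin{equation}\label{eq:wide}
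\E|g(X)-g^\circ(X)|^2\longrightarrow0 .
\end{equation}
Here $g$ and $G=(G_i)$ are determined by a parameter $\theta$ that is independent of $X$. We also allow a \emph{public part} $\theta_0$ of $\theta$, independent of $G$, which the encoder receives free of charge. The following form of the Gaussian process limit~\cite{neal,dfs} shows that deep networks qualify.

\begin{proposition}\label{prop:net}
Let $\phi$ be a Lipschitz activation with mean zero and variance one under $\mathcal N(0,1)$. Fix a depth $L$, put $m_0=n$, and let
\[
y^0=\sqrt n\,x/|x|,\qquad y^l=\phi\big(\mathbf W_l\,y^{l-1}/\sqrt{m_{l-1}}\big)\in\R^{m_l},\qquad g(x)=\mathbf W_{L+1}\,y^L/\sqrt{m_L},
\]
with independent standard Gaussian weights. Suppose that $m_1,\dots,m_L$ grow faster than every power of $n$. Then $g$ is a wide frontend with public part $\theta_0=(\mathbf W_1,\dots,\mathbf W_L)$. Its kernel is the $L$-fold composition of $\rho\mapsto\E\phi(w)\phi(w')$, where $w,w'$ are standard Gaussian with correlation $\rho$.
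\end{proposition}

\subsubsection{The task}
A task metric $d_T$ defines a loss $\ell(y,t)=d_T(h(y),t)$ for the answer $t$. Answers lie in a finite set or a Euclidean space, and $\ell$ is measurable and continuous in $t$. We call $\ell$ \emph{regular} if it is the squared error $|y-t|^2$, or if it is bounded and
\begin{equation}\label{eq:regular}
\lim_{y'\to y}\ \sup_t|\ell(y',t)-\ell(y,t)|=0\quad\text{for almost every }y .
\end{equation}
Classification error is regular whenever the decision boundaries of $h$ have measure zero.

\subsubsection{The codec}
A codec of \emph{rate} $R$ and \emph{size} $B$ consists of three measurable maps:
\[
M=M(\theta)\in\{1,\dots,\lfloor e^B\rfloor\},\qquad
Z=Z(X,M,\theta_0)\in\{1,\dots,\lfloor e^R\rfloor\},\qquad
\widehat T=\widehat T(Z,\theta).
\]
The designer sees the whole model and installs the description $M$ on the device. The device sends the message $Z$. The server, which also holds the whole model, gives the answer $\widehat T$. We write
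\[
D_n(R,B)=\inf\ \E\,\ell(Y,\widehat T),\qquad Y=g(X),
\]
where the infimum is over all such codecs and the expectation is over $X$ and $\theta$.

No architecture is imposed and computation is free, so a lower bound on $D_n$ applies to all three approaches of~\cite{harell}. For example, an encoder with $p$ trainable 16-bit parameters has size at most $16p\log2$. An encoder of any architecture, trained from $\theta_0$, unlabelled inputs and $p$ binary labels, has size at most $p\log2$, because randomness independent of the model can be placed in $\theta_0$. Thus $B$ can measure either storage or supervision.

\subsection{The Exact Trade-off}

Fix an integer $j\ge1$ and numbers $r,b\in[0,\infty)$. We consider budgets with
\begin{equation}\label{eq:scaling}
R_n/n\to r,\qquad B_n/N_j\to b,\qquad R_n\to\infty,\qquad B_n/N_{j-1}\to\infty\ \text{ if }j\ge2 .
\end{equation}
The last two conditions are automatic when $r,b>0$. The case $b=0$ covers the sizes between two consecutive scales. Define
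\begin{equation}\label{eq:V}
q=1-e^{-2r},\qquad
V(\Sigma)=c_j(1-q^j)\,\Sigma+\sum_{i>j}c_i(1-q^i)\,I_k ,
\end{equation}
and let $\mathcal S(b)=\{\Sigma:\ 0\prec\Sigma\preceq I_k,\ \det\Sigma\ge e^{-2b}\}$, a compact convex set.

For $0\preceq V\preceq I_k$, the \emph{Gaussian pair with noise $V$} is $(S,\,S+V^{1/2}W)$, where $S\sim\mathcal N(0,I_k-V)$ and $W\sim\mathcal N(0,I_k)$ are independent. The least loss of an observer of $S$ is
\[
\mathcal D(V)=\E\,\inf_t\,\E\big[\ell(S+V^{1/2}W,t)\,\big|\,S\big].
\]

\begin{theorem}\label{thm:main}
For a white Gaussian input, a wide frontend, a regular loss and budgets satisfying~\eqref{eq:scaling},
\[
\lim_{n\to\infty}D_n(R_n,B_n)=\min_{\Sigma\in\mathcal S(b)}\mathcal D\big(V(\Sigma)\big).
\]
\end{theorem}

The search over all descriptions and all encoders thus reduces to the choice of one $k\times k$ matrix, which shares the storage among the directions of the bottleneck. In two basic cases this choice is explicit.

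\begin{corollary}\label{cor:closed}
Under the conditions of Theorem~\ref{thm:main}, let
\[
v=e^{-2b/k}\,c_j(1-q^j)+\sum_{i>j}c_i(1-q^i).
\]
The optimal squared error tends to $kv$. For $k=1$ and $T=\operatorname{sign}Y$, the optimal error probability tends to $\frac1\pi\arcsin\sqrt v$.
\end{corollary}

Interactions of order below $j$ contribute no error, since the device can compute them. Those of order above $j$ are recovered only as well as an ordinary quantisation of the input allows. At order $j$, the gains from rate and from storage multiply.

Theorem~\ref{thm:main} follows from two statements that do not involve the task. The first is the converse.

\begin{theorem}\label{thm:converse}
Consider a white Gaussian input, a wide frontend, and any codecs with $\limsup R_n/n\le r$ and $\limsup B_n/N_j\le b$. On an extension of the probability space there are random $S_n\in\R^k$ and $\Sigma_n\in\mathcal S(b)$, and $W_n\sim\mathcal N(0,I_k)$ independent of $(\theta,Z,S_n,\Sigma_n)$, such that
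\[
Y-S_n-V(\Sigma_n)^{1/2}W_n\longrightarrow0\quad\text{in probability}.
\]
In every subsequential limit law of $(\Sigma_n,Y)$, the second component is $\mathcal N(0,I_k)$ and is independent of the first.
\end{theorem}

The second shows that this noise level can be reached by a light encoder.

\begin{theorem}\label{thm:achieve}
Consider a white Gaussian input, a wide frontend and budgets satisfying~\eqref{eq:scaling}. Let $\Sigma\in\mathcal S(b)$ and $\varepsilon>0$. For all large $n$ there is a codec within these budgets whose decoder forms an estimate $S_n$, such that $(S_n,Y)$ converges in law to a Gaussian pair with noise within $\varepsilon$ of $V(\Sigma)$. The encoder does not use $\theta_0$. It needs only $M$, tables of size independent of $n$, and $O(n^j)$ arithmetic operations.
\end{theorem}

\subsubsection{An optimal codec}
The device stores quantised copies $\widehat G_1,\dots,\widehat G_j$ of the low-order coefficients. It quantises $X$ to a vector $\mu$, using an ordinary code for mean squared error (MSE). It then estimates how much this quantisation changes the bottleneck:
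\begin{equation}\label{eq:correction}
\Delta=\sum_{i\le j}\sqrt{c_i}\;\widehat G_i\big(\Phi_i(X)-\Phi_i(\mu)\big).
\end{equation}
It sends $\mu$ and the $k$ numbers $\Delta$, and the server computes $g^\circ(\mu)+\Delta$. \textbf{\emph{At any positive rate $r$, all but a vanishing fraction of this optimal message is independent of the model and of the task.}}

\subsubsection{Why no other codec does better}
Two kinds of improvement must be excluded. First, the two codes could be matched. The device might send some coordinates accurately, and store only the coefficients that involve the others. It might also do this with a nonlinear codebook chosen after seeing the model. Second, the error could be given a non-Gaussian shape that suits the task.

We handle both with one tool. At a small cost in rate and size, we reveal enough to make the relevant random vectors subgaussian. After conditioning on boundedly many further events, their moment tensors are close to Gaussian ones (Lemma~\ref{lem:moments}). Applied to the coefficients that the device does not know, this shows that the error is Gaussian. Applied to the decoder's estimate of $X$, it reduces an arbitrary encoder to a linear Gaussian channel. A determinant inequality (Lemma~\ref{lem:det}) then shows that matching the two codes gains nothing.

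\section{Design Considerations}\label{sec:design}

Throughout this section the input is white Gaussian and the frontend is wide.

\subsection{The Cost of a Small Encoder}

Without a size limit, a binary task needs one bit. With a size limit, its rate can grow with the input.

\begin{corollary}\label{cor:linear}
Let $k=1$, $T=\operatorname{sign}Y$ and $B_n=O(n^j)$. Codecs whose error probability has limit superior below $\frac1\pi\arcsin\big(\sum_{i>j}c_i\big)^{1/2}$ must have $\liminf R_n/n>0$.
\end{corollary}

For a network in Proposition~\ref{prop:net} with a nonlinear activation, this threshold is positive for every $j$. Table~\ref{tab:relu} evaluates Corollary~\ref{cor:closed} for one hidden layer of centred and normalised ReLU units. Here
\[
\kappa(\rho)=\frac{\sqrt{1-\rho^2}+(\pi-\arccos\rho)\rho-1}{\pi-1},\qquad c_1\approx0.733,\quad c_2\approx0.233,\quad c_3=0 .
\]

\begin{table}[h]
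\centering
\caption{Limiting Optimal Error Probability for the Sign of a Wide ReLU Network}\label{tab:relu}
\begin{tabular}{lccc}
\toprule
 & \multicolumn{3}{c}{Bits per input coordinate}\\
Encoder size & $0$ & $0.5$ & $1$\\
\midrule
$B\ll n$ & $50.0\%$ & $27.4\%$ & $18.8\%$\\
$n\ll B\ll n^2$ & $17.3\%$ & $15.0\%$ & $11.6\%$\\
$n^2\ll B\ll n^4$ & $5.8\%$ & $5.7\%$ & $5.1\%$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Cutting and Distilling at Wide Layers}

An encoder that is cut and distilled at hidden layers depends only on the hidden weights. In Proposition~\ref{prop:net} these are public, so such an encoder has size zero, however many parameters it contains.

\begin{corollary}\label{cor:depth}
Take a network as in Proposition~\ref{prop:net}, a regular loss, and $R_n/n\to r>0$. Every encoder that depends only on the hidden weights, and on $o(n)$ further nats about the model, has distortion at least
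\[
\mathcal D\big((1-\kappa(q))I_k\big)-o(1).
\]
This value is approached by MSE quantisation of the input, with a decoder that knows the model.
\end{corollary}

Depth alone therefore does not improve a distillation point. This does not contradict the gains measured in~\cite{harell}, where the networks are trained and the inputs are images. It shows that an explanation of those gains must use more than depth.

\subsection{Distilling at the Bottleneck}

At the bottleneck the situation changes, and the hypothesis of~\cite{harell} holds in a strong form.

\begin{corollary}\label{cor:bottleneck}
Assume~\eqref{eq:scaling}. For each regular loss there is a positive definite $k\times k$ matrix $Q$ with the following property. Take any codecs whose outputs $\widehat Y$ asymptotically minimise $\E(Y-\widehat Y)^\top Q(Y-\widehat Y)$ within the budgets. For each $\varepsilon>0$, a fixed decision rule applied to $\widehat Y$ comes asymptotically within $\varepsilon$ of the optimal task distortion.
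\end{corollary}

When $k=1$ the weight is irrelevant, and one MSE-optimal codec is optimal for all regular losses at once. For larger $k$, knowledge of the backend and the task metric is needed only to choose $Q$ and the final decision rule.

\section{Summary and Conclusion}\label{sec:end}

We have determined the asymptotic trade-off between rate, distortion and encoder size for white Gaussian inputs and wide random networks with a fixed bottleneck. The best codec acts as a Gaussian channel to the bottleneck, with noise given by~\eqref{eq:V}. It combines a task-independent code for the input with a short correction from a compressed model. Distillation at wide layers gains nothing over coding the input, whereas distillation at the bottleneck is optimal.

Our results do not cover correlated inputs, trained weights, widths proportional to $n$, bottlenecks that grow with $n$, or variable-length codes. The proof also gives no useful rate of convergence.

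\appendices

\section{Auxiliary Results}

We write $\|\cdot\|_p$ for the $L^p$ norm of a random variable, $\|\cdot\|_{\rm op}$ for the operator norm, and $o_P(1)$ for a term that tends to zero in probability. A vector $x$ is \emph{$K$-subgaussian} if $\|\langle x,u\rangle\|_p\le K\sqrt p$ for all unit $u$ and $p\ge1$. Conditional expectations preserve this property. Conditioning on an event of probability $p_0$ replaces $K$ by at most $K/p_0$.

We use Wick's formula, the Gaussian Poincar\'e inequality, and hypercontractivity: $\|f\|_p\le(p-1)^{d/2}\|f\|_2$ for a Gaussian polynomial of degree $d$ and $p\ge2$~\cite{janson}. We also use three further facts.

\emph{Maximum entropy}~\cite{cover}. If a density on $\R^m$ is at most $(2\pi e)^{-m/2}e^{a}$, then its covariance has $\log\det\ge-2a$.

\emph{Talagrand's inequality}~\cite{talagrand}. A law $\nu$ on $\R^m$ can be coupled with $\mathcal N(0,I_m)$ at mean squared distance at most $2\,\mathrm{KL}(\nu\,\|\,\mathcal N(0,I_m))$.

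\emph{Lata\l a's inequality}~\cite{latala}. For a partition $\pi$ of $\{1,\dots,d\}$ into $|\pi|$ blocks, a \emph{$\pi$-atom} is a tensor product of unit tensors, one for each block. For $P\in(\R^n)^{\otimes d}$, let $[P]_\pi$ be the largest inner product of $P$ with a $\pi$-atom. If $w_1,\dots,w_d$ are independent standard Gaussian vectors and $p\ge2$, then
\[
\|\langle P,w_1\otimes\dots\otimes w_d\rangle\|_p\le C_d\sum_\pi p^{|\pi|/2}[P]_\pi .
\]

Let $\iota:\R^{N_i}\to(\R^n)^{\otimes i}$ be the isometry that sends the basis vector of a set $J$ to the normalised sum of the $i!$ orderings of $\bigotimes_{a\in J}e_a$. Then $\Phi_i(x)=\iota^\top x^{\otimes i}/\sqrt{i!N_i}$. If the coordinates of random vectors $x,y$ have uniformly bounded moments of every order, then
\begin{equation}\label{eq:kernel}
\langle\Phi_i(x),\Phi_i(y)\rangle=\big(\langle x,y\rangle/n\big)^i+O(1/n)\quad\text{in every }L^p,
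\end{equation}
because only $O(n^{i-1})$ terms of $\langle x,y\rangle^i$ have a repeated index.

\subsection{Subgaussian Vectors}

The first lemma is in the spirit of entropy-efficient decompositions of measures~\cite{eldan}.

\begin{lemma}\label{lem:partition}
Let $|x|^2\le L$ almost surely, and let $K\ge1$. There is a finite-valued function of $x$, with entropy at most $L/K^2$, such that given any of its values, $x$ minus its conditional mean is $C_0K$-subgaussian. Here $C_0$ is an absolute constant.
\end{lemma}
\begin{proof}
Cut the ball into finitely many pieces of diameter at most one, and let $\bar x$ be the mean of $x$ on its piece. Among partitions $A$ into unions of pieces, minimise
\[
\E\big|\bar x-\E[\bar x|A]\big|^2+K^2\,\mathrm{Ent}(A).
\]
Comparison with the trivial partition gives $\mathrm{Ent}(A)\le L/K^2$.

Take a cell with mean $a$, a unit vector $u$ and $z>0$. Suppose that $\langle\bar x-a,u\rangle\ge z$ has conditional probability $p>0$. Per unit mass of the cell, splitting off this event lowers the first term by at least $pz^2$ and raises the entropy by at most $p\log(e/p)$. Minimality gives $p\le e^{1-z^2/K^2}$. Since $|x-\bar x|\le1$, the claim follows.
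\end{proof}

\begin{lemma}\label{lem:chaos}
Let $x\in\R^n$ be $K$-subgaussian.
\begin{enumerate}
\item[(a)] If $Q$ is a matrix with $|Q|\le1$ and $p\le\sqrt n$ is a positive integer, then $\|x^\top Qx\|_p\le CK^2\sqrt n$.
\item[(b)] If $P\in(\R^n)^{\otimes d}$ and $s\ge2$ is even with $ds\le\sqrt n$, then
\[
\|\langle P,x^{\otimes d}\rangle\|_s\le C_dK^dn^{d/4}\sum_\pi s^{|\pi|/2-d/4}[P]_\pi .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
(a) By symmetrising and taking positive and negative parts, we may assume $Q\succeq0$. For an independent standard Gaussian $w$,
\[
(2p-1)!!\;\E(x^\top Qx)^p=\E\langle x,Q^{1/2}w\rangle^{2p}\le(2pK^2)^p\,\E(w^\top Qw)^p .
\]
Now use $(2p-1)!!\ge(p/e)^p$ and $\|w^\top Qw\|_p\le\tr Q+Cp\le C\sqrt n$.

(b) Put $f(z)=\langle P,z_1\otimes\dots\otimes z_d\rangle$ for $z=(z_1,\dots,z_d)\in\R^{dn}$, and $m=ds$. Write $f(z)^s=\langle P',z^{\otimes m}\rangle$ with $P'$ symmetric. For standard Gaussian $w\in\R^{dn}$, the projection of $f(w)^s$ on the $m$th Wiener chaos has squared norm $m!\,|P'|^2$. Hence $|P'|\le\|f(w)\|_{2s}^s/\sqrt{m!}$. Let $\bar x=(x,\dots,x)$, and let $x^*$ be an independent copy of $x$. By Cauchy--Schwarz,
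\[
\E\langle P,x^{\otimes d}\rangle^s\le|P'|\,\big|\E\bar x^{\otimes m}\big|
\le\|f(w)\|_{2s}^s\Big(\frac{d^m\,\E\langle x,x^*\rangle^m}{m!}\Big)^{1/2}.
\]
Conditioning on $x^*$ and using (a) with $Q=I/\sqrt n$ gives $\|\langle x,x^*\rangle\|_m\le CK^2\sqrt{mn}$. The $s$th root of the last factor is therefore at most $C_dK^d(n/s)^{d/4}$. Lata\l a's inequality finishes the proof.
\end{proof}

The next proof uses the greedy decomposition and energy increment of weak regularity~\cite{fk}.

\begin{lemma}\label{lem:moments}
Given $K,d_0,\varepsilon$, there are $n_0$ and $p_0>0$ with the following property. Every $K$-subgaussian $x\in\R^n$ with $n\ge n_0$ has a function $U$, each of whose values has probability at least $p_0$, such that
\[
\E\,\Big|\E[x^{\otimes d}|U]-\E[\gamma^{\otimes d}|U]\Big|\le\varepsilon n^{d/4}\qquad(1\le d\le d_0).
\]
Here $\gamma\sim\mathcal N(0,H_U)$ given $U$, and $H_U=\E[xx^\top|U]$.
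\end{lemma}
\begin{proof}
Constants $C$ depend only on $K$ and $d_0$. Fix small $\eta,\delta>0$. If $U$ has at most $m$ values and $s\ge\log m$, then any family of random variables $F_u$ satisfies
\begin{equation}\label{eq:max}
\|F_U\|_s\le m^{1/s}\max_u\|F_u\|_s\le e\max_u\|F_u\|_s .
\end{equation}
Hence, for fixed $m,s$, large $n$, and matrices with $|Q_u|\le1$, Lemma~\ref{lem:chaos}(a) gives
\begin{equation}\label{eq:energy}
\|x^\top Q_Ux\|_s\le C\sqrt n,\qquad \big\|\,|H_U|\,\big\|_s\le C\sqrt n .
\end{equation}
The second bound follows from the first by Jensen's inequality, with $Q_u=H_u/|H_u|$. The constant does not depend on $m$ or $s$.

\emph{Choice of $U$.} We construct $U$ so that, for every family with $|Q_u|\le1$,
\begin{equation}\label{eq:quad}
\E\big|x^\top Q_Ux-\tr(Q_UH_U)\big|\le\delta\sqrt n .
\end{equation}
Take an integer $l>4C^2/\delta^2$, put $m=2^l$, and start with $U$ constant. Suppose that a family violates~\eqref{eq:quad}, and let $F$ be the difference inside the absolute value. Split each cell according to whether $F>0$, provided both parts have probability at least $p_0$.

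Since $F$ has mean zero on each cell, an unsplit cell contributes at most $2\sqrt{p_0}\|F\|_2$ to $\E|F|$. For $p_0$ small in terms of $m$ and $\delta$, the split cells thus contribute at least $\delta\sqrt n/2$. The refinement $U'$ then satisfies $\E|H_{U'}-H_U|\ge\delta\sqrt n/2$, and so
\[
\E|H_{U'}|^2-\E|H_U|^2=\E|H_{U'}-H_U|^2\ge\delta^2n/4 .
\]
By~\eqref{eq:energy}, this cannot happen $l$ times. The process stops with at most $m$ cells.

\emph{Decomposition of test tensors.} By duality it suffices to bound $\E\langle P_U,x^{\otimes d}-\gamma^{\otimes d}\rangle$ for arbitrary unit tensors $P_u$. Choose an even $s\ge\max(\log m,\eta^{-4},4d_0)$, and put $\eta'=\eta s^{-d/4}$. Call $\pi$ a \emph{pairing} if all its blocks have size two.

Starting from $P_u$, repeatedly subtract the projection of the remainder on a $\pi$-atom, whenever either $\pi$ is a pairing and the inner product exceeds $\eta$, or $\pi$ has a singleton and the inner product exceeds $\eta'$. Each step lowers the squared norm by the square of that inner product. Thus $P_u$ is a combination, with coefficients at most one, of at most $\eta^{-2}$ pairing atoms and at most $\eta'^{-2}$ atoms with a singleton, plus a remainder $P'_u$ with $|P'_u|\le1$.

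\emph{The remainder.} A partition that is not a pairing and has no singleton satisfies $|\pi|\le(d-1)/2$. Its term in Lemma~\ref{lem:chaos}(b) is therefore at most $s^{-1/4}\le\eta$. The other terms are at most $\eta$ by the stopping rule. With~\eqref{eq:max}, we get $\E|\langle P'_U,x^{\otimes d}\rangle|\le C\eta n^{d/4}$. By Wick's formula, $\E[\gamma^{\otimes d}|U]$ is zero for odd $d$, and otherwise is $|H_U|^{d/2}$ times a sum of $(d-1)!!$ pairing atoms. So~\eqref{eq:energy} gives $|\E\langle P'_U,\gamma^{\otimes d}\rangle|\le C\eta n^{d/4}$.

\emph{Atoms with a singleton.} Such an atom evaluates to $\langle a,x\rangle\langle P'',x^{\otimes(d-1)}\rangle$ with $|a|=|P''|=1$. Given $U$, both $x$ and $\gamma$ are $(C/p_0)$-subgaussian. Cauchy--Schwarz and Lemma~\ref{lem:chaos}(b) with $s=2$ bound both expectations by $O(n^{(d-1)/4})$.

\emph{Pairing atoms.} Such an atom evaluates to a product of $d/2$ quadratic forms $x^\top Q_{a,U}x$ with unit matrices. Replace the factors by $\tr(Q_{a,U}H_U)$, one at a time. By~\eqref{eq:energy},~\eqref{eq:quad} and $\|F\|_2\le\|F\|_1^{1/3}\|F\|_4^{2/3}$, the total change is at most $C\delta^{1/3}n^{d/4}$ in $L^1$. For $\gamma$, each difference $\gamma^\top Q_{a,U}\gamma-\tr(Q_{a,U}H_U)$ is $O(1)$ in every $L^p$, because $\|H_U\|_{\rm op}\le C/p_0$. The same replacement thus costs $o(n^{d/4})$.

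Altogether the bound is $\big(C\eta+C\eta^{-2}\delta^{1/3}+o(1)\big)n^{d/4}$, uniformly over the law of $x$. Choose $\eta$, then $\delta$, then $n_0$.
\end{proof}

Projections of a high-dimensional law on uniformly random directions are typically close to Gaussian mixtures~\cite{df}, and log-concave directions are studied in~\cite{jlv}. We need directions whose law is chosen by an encoder.

\begin{lemma}\label{lem:projection}
Given $K,L,\varepsilon$ and constants $(C_d)_{d\ge1}$, there are $n_0$ and $p_0>0$ with the following property. Every $K$-subgaussian $x\in\R^n$ with $n\ge n_0$ has a function $U$, each of whose values has probability at least $p_0$, such that, with $H_U=\E[xx^\top|U]$,
\[
\Big|\E\Big[a(U,\omega)\Big(e^{\mathrm i\langle x,\zeta\rangle}-e^{-\zeta^\top H_U\zeta/2}\Big)\Big]\Big|\le\varepsilon .
\]
This holds for every $\omega$ independent of $x$, every measurable $a$ with $|a|\le1$, and every $\zeta=\zeta(\omega)$ with $\E|\zeta|^2\le L$ and $\E|\langle\zeta,\zeta^*\rangle|^d\le C_dn^{-d/2}$ for all $d$. Here $\zeta^*$ is an independent copy of $\zeta$.
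\end{lemma}
\begin{proof}
For any $U$ we have $\E\,\zeta^\top H_U\zeta=\E\langle x,\zeta\rangle^2\le2K^2L$. By Markov's inequality, at a cost of $\varepsilon/2$ we may assume that $a$ vanishes unless $|\zeta|^2\le L'$ and $\zeta^\top H_U\zeta\le L'$. Here $L'$ depends only on $K,L,\varepsilon$.

Write $e^{-\zeta^\top H_U\zeta/2}=\E[e^{\mathrm i\langle\gamma,\zeta\rangle}|U,\omega]$, with $\gamma$ as in Lemma~\ref{lem:moments}. Expand both exponentials to order $d_0-1$. The remainders contribute at most $(K^{d_0}+1)(L'd_0)^{d_0/2}/d_0!$, which is below $\varepsilon/4$ for large $d_0$. The term of order $d$ is
\[
\frac{\mathrm i^d}{d!}\,\E\Big\langle \E[x^{\otimes d}-\gamma^{\otimes d}|U],\ \E_\omega\big[a(U,\omega)\zeta^{\otimes d}\big]\Big\rangle .
\]
The second tensor has squared norm at most $\E|\langle\zeta,\zeta^*\rangle|^d\le C_dn^{-d/2}$. Take $U$ from Lemma~\ref{lem:moments}, with accuracy small enough that these terms sum to at most $\varepsilon/4$.
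\end{proof}

\subsection{Two Determinant Inequalities}

For an $n\times n$ matrix $A$, write $A^{[i]}=\iota^\top A^{\otimes i}\iota$.

\begin{lemma}\label{lem:det}
Fix $i$ and $r$. If $0\preceq A\prec I_n$ and $\log\det(I-A)\ge-2rn-o(n)$, then
\[
\det\big(I-A^{[i]}\big)^{1/N_i}\ge1-q^i-o(1).
\]
\end{lemma}
\begin{proof}
Write the eigenvalues of $A$ as $1-e^{-\lambda_a}$. The $\lambda_a$ are nonnegative, with mean $\bar\lambda\le2r+o(1)$. Put
\[
f(z_1,\dots,z_i)=-\log\Big(1-\prod_{l=1}^i(1-e^{-z_l})\Big).
\]
The matrix $I-A^{[i]}$ is a diagonal block of $I-A^{\otimes i}$ restricted to symmetric tensors. The other diagonal block has determinant at most one. By Fischer's inequality,
\[
-\log\det\big(I-A^{[i]}\big)\le\sum_{a_1\le\dots\le a_i}f(\lambda_{a_1},\dots,\lambda_{a_i}).
\]
In each variable separately, $f$ has the form $-\log(1-c+ce^{-z})$ with $0\le c\le1$, which is nonnegative, nondecreasing and concave. By Jensen's inequality in one variable at a time, the terms with distinct indices sum to at most $(n^i/i!)f(\bar\lambda,\dots,\bar\lambda)$.

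There are $O(n^{i-1})$ other terms. Since $f(z)\le\frac1i\sum_lz_l$, symmetry bounds their sum by $O(n^{i-1})\bar\lambda$. Divide by $N_i$, and note that $f(2r,\dots,2r)=-\log(1-q^i)$.
\end{proof}

For a matrix $H$ on $\R^k\otimes\R^N$ and $u\in\R^k$, write $H^u=(u\otimes I)^\top H(u\otimes I)$. The next construction is a block version of the Riemannian mean of positive definite matrices.

\begin{lemma}\label{lem:mean}
If $H\succ0$, there is a $k\times k$ matrix $\Sigma\succ0$ with $\det\Sigma=(\det H)^{1/N}$ and $u^\top\Sigma u\le(\det H^u)^{1/N}$ for all $u$.
\end{lemma}
\begin{proof}
For invertible $J$, put $H_J=(J\otimes I)H(J\otimes I)^\top$. The function $\tr[(\log H_J)^2]$ tends to infinity when $J$ or $J^{-1}$ is unbounded, so it has a minimiser $J$. Differentiating along $(I+zE)J$ gives $\tr[(E\otimes I)\log H_J]=0$ for every $k\times k$ matrix $E$.

Put $\Sigma=(J^\top J)^{-1}$. The choice $E=I$ gives $\det H_J=1$, which is the determinant identity. For a unit vector $w$, apply Jensen's inequality to each eigenvector of $(H_J)^w$, and then take $E=ww^\top$:
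\[
\log\det(H_J)^w\ge\tr(\log H_J)^w=0 .
\]
With $u=J^\top w$ we have $(H_J)^w=H^u$ and $u^\top\Sigma u=1$. Homogeneity gives the claim for all $u$.
\end{proof}

\subsection{What a Message Reveals About Interactions}

\begin{lemma}\label{lem:source}
Let $Z$ be a function of $X\sim\mathcal N(0,I_n)$ with at most $e^{rn+o(n)}$ values. It has a finite-valued refinement $\bar Z$, also a function of $X$, with the following property. Let $X'$ be a conditionally independent copy of $X$ given $\bar Z$, and put
\[
v_i=\E[\Phi_i(X)|\bar Z],\quad \xi_i=\Phi_i(X)-v_i,\quad \xi_i'=\Phi_i(X')-v_i,\quad s_i(H)=\E[\xi_i^\top H\xi_i|\bar Z].
\]
For each fixed $i$ and $C$, uniformly over $Z$ and over $N_i\times N_i$ matrices $0\preceq H\preceq CI$:
\begin{enumerate}
\item[(a)] $\xi_i^\top H\xi_i-s_i(H)\to0$ and $\xi_i^\top H\xi_i'\to0$ in $L^1$;
\item[(b)] $s_i(H)\ge(1-q^i)(\det H)^{1/N_i}-o_P(1)$.
\end{enumerate}
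\end{lemma}
\begin{proof}
We treat an arbitrary sequence of $Z$ and $H$, which gives uniformity. Write $N=N_i$ and drop the subscript $i$.

\emph{The refinement.} Append to $Z$ the indicator of the event $\big||X|^2-n\big|\le n^{3/4}$. On each resulting cell inside this event, append the label from Lemma~\ref{lem:partition} with $L=2n$ and $K=n^{1/4}$. This label has entropy at most $2\sqrt n$. Call the result $\bar Z$, and let $\mu=\E[X|\bar Z]$, which is $1$-subgaussian.

By Markov's inequality, with probability $1-o(1)$ the cell of $\bar Z$ lies inside the event above and has probability at least $e^{-rn-o(n)}$. Call such cells \emph{good}. On a good cell, the conditional density of $X$ is at most $(2\pi e)^{-n/2}e^{rn+o(n)}$. Hence
\begin{equation}\label{eq:cell}
\log\det\Cov(X|\bar Z)\ge-2rn-o(n),\qquad\|\Cov(X|\bar Z)\|_{\rm op}=O(\sqrt n).
\end{equation}

\emph{Proof of (a).} On good cells, $\langle X-\mu,\mu\rangle$ and $\langle X-\mu,X'-\mu\rangle$ have conditional second moment $O(n^{3/2})$. So $\langle X,X'\rangle/n$, $\langle X,\mu\rangle/n$ and $\langle X',\mu\rangle/n$ all equal $|\mu|^2/n+o_P(1)$. By~\eqref{eq:kernel},
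\[
\big\langle\Phi(X)-\Phi(\mu),\ \Phi(X')-\Phi(\mu)\big\rangle\longrightarrow0
\]
in probability, and hence in $L^2$, since all its moments are bounded. Its mean is $\E|v-\Phi(\mu)|^2$. Its second moment is at least $\E|\Lambda|^2$, where $\Lambda=\Cov(\Phi(X)|\bar Z)$. Both quantities therefore tend to zero.

Given $\bar Z$, the second moments of $\xi^\top H\xi'$ and $v^\top H\xi$ are at most $C^2|\Lambda|^2$ and $C^2|v|^2|\Lambda|$. So both variables tend to zero in $L^2$. Next, $\Phi(X)^\top H\Phi(X)$ has mean $\tr H/N$. Its variance is $O(1/n)$ by the Poincar\'e inequality, since the Jacobian of $\Phi$ has operator norm at most $i|x|^{i-1}/\sqrt{i!N}$. Expanding $\Phi(X)=v+\xi$, we find that
\begin{equation}\label{eq:s}
\xi^\top H\xi=\tr H/N-\Phi(\mu)^\top H\Phi(\mu)+o(1)\quad\text{in }L^1 .
\end{equation}
Conditioning on $\bar Z$ shows that $s(H)$ has the same expansion. This proves (a).

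\emph{Proof of (b).} Suppose that (b) fails. By~\eqref{eq:s}, there is $\varepsilon>0$ such that, along a subsequence, the event
\[
\mathcal E=\Big\{\bar Z\text{ is good},\ \ \Phi(\mu)^\top H\Phi(\mu)\ge\tr H/N-(1-q^i)(\det H)^{1/N}+\varepsilon\Big\}
\]
has probability bounded away from zero. Given $\mathcal E$, the vector $\mu$ is subgaussian with a constant independent of $n$.

The polynomial $\Phi(\mu)^\top H\Phi(\mu)$ is homogeneous of degree $2i$, with a coefficient tensor of norm $|H|/(i!N)=O(n^{-i/2})$. Apply Lemma~\ref{lem:moments} with $d=2i$ to $\mu$ given $\mathcal E$, and choose a cell whose error is at most the average. We obtain an event $\mathcal E'\subseteq\mathcal E$, determined by $\bar Z$ and of probability bounded away from zero, such that
\[
\E\big[\Phi(\mu)^\top H\Phi(\mu)\,\big|\,\mathcal E'\big]\le\E\,\Phi(\gamma)^\top H\Phi(\gamma)+\varepsilon/2 .
\]
Here $\gamma\sim\mathcal N(0,A_0)$ and $A_0=\E[\mu\mu^\top|\mathcal E']$, so $\|A_0\|_{\rm op}=O(1)$.

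Apply Wick's formula to $\E\,\gamma^{\otimes i}(\gamma^{\otimes i})^\top$. A pairing with $l\ge1$ pairs inside each of the two factors gives a matrix of trace norm $|A_0|^{2l}(\tr A_0)^{i-2l}=O(n^{i-l})$. The other $i!$ pairings give the main term, and
\[
\E\,\Phi(\gamma)^\top H\Phi(\gamma)=\tr\big(HA_0^{[i]}\big)/N+O(1/n).
\]

It remains to impose the rate constraint on $A_0$. Put
\[
A_1=\E[XX^\top|\mathcal E']=A_0+\E\big[\Cov(X|\bar Z)\,\big|\,\mathcal E'\big].
\]
Since $\operatorname{Var}(X^\top QX)=2$ for symmetric $Q$ with $|Q|=1$, Cauchy--Schwarz gives $|A_1-I|\le\sqrt{2/\Pr(\mathcal E')}=O(1)$. In particular $\log\det A_1\le\tr(A_1-I)=O(\sqrt n)$.

Let $A=A_1^{-1/2}A_0A_1^{-1/2}$. Then $0\preceq A\prec I$. By~\eqref{eq:cell} and concavity of $\log\det$, we have $\log\det(I-A)\ge-2rn-o(n)$. Also $|A_0-A|=|A_1^{1/2}AA_1^{1/2}-A|=O(1)$. Hence $|A_0^{[i]}-A^{[i]}|=O(n^{(i-1)/2})$, and replacing $A_0$ by $A$ changes the main term by $O(n^{-1/2})$.

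The definition of $\mathcal E$ now gives
\[
\tr\big(H(I-A^{[i]})\big)/N\le(1-q^i)(\det H)^{1/N}-\varepsilon/2+o(1).
\]
By the arithmetic-geometric mean inequality, the left side is at least $(\det H)^{1/N}\det(I-A^{[i]})^{1/N}$. This contradicts Lemma~\ref{lem:det}.
\end{proof}

\section{Theorem Proofs}

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
Write $N=N_j$. Fix $\delta\in(0,1)$, which will tend to zero in Step 5.

\emph{Step 1: the coefficients of order $j$.} Let $\Omega_0=(\theta_0,G_1,\dots,G_{j-1})$, which is independent of $G_j$. The event
\[
\mathcal G=\big\{\|G_jG_j^\top/N-I_k\|_{\rm op}\le N^{-1/4}\big\}
\]
has probability $1-o(1)$. Given $(\Omega_0,M)$ and $\mathcal G$, apply Lemma~\ref{lem:partition} to $G_j\in\R^{kN}$ with $L=2kN$ and $K^2=2k/\delta^2$. The resulting label has entropy at most $\delta^2N$. Let $\Omega$ consist of $\Omega_0$, $M$, the indicator of $\mathcal G$ and this label. Put $\widetilde G=G_j-\E[G_j|\Omega]$.

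On $\mathcal G$, the vector $\widetilde G$ is $C_0K$-subgaussian given $\Omega$. Apply Lemma~\ref{lem:projection} to it with accuracy $\delta$. The moment constants, which depend only on $j,k,\delta$, are identified in Step 4. We obtain $U$ and the $kN\times kN$ matrix $H=\E[\widetilde G\otimes\widetilde G|\Omega,U]$, whose operator norm is bounded independently of $n$. Outside $\mathcal G$, take $U$ constant and $H=I$.

By Markov's inequality, with probability at least $1-\delta-o(1)$, the event $\mathcal G$ holds and the discrete part of $(\Omega,U)$ has conditional probability at least $e^{-bN-\delta N-o(N)}$ given $\Omega_0$. By Bayes' rule, the density of $G_j$ given $(\Omega,U)$ is then at most $(2\pi e)^{-kN/2}e^{bN+\delta N+o(N)}$. Since $H$ dominates the conditional covariance,
\[
N^{-1}\log\det H\ge-2b-2\delta-o(1).
\]
For unit $u$, splitting a second moment into variance and squared mean also gives
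\[
\tr H^u\le\E\big[|u^\top G_j|^2\,\big|\,\Omega,U\big]+\|H\|_{\rm op}\le N+o(N).
\]
Let $\bar\Sigma$ be the matrix that Lemma~\ref{lem:mean} assigns to $H$. With probability at least $1-\delta-o(1)$,
\begin{equation}\label{eq:sigma}
\bar\Sigma\preceq(1+o(1))I_k,\qquad\log\det\bar\Sigma\ge-2b-2\delta-o(1).
\end{equation}
Let $\Sigma_n$ be the point of $\mathcal S(b)$ nearest to $\bar\Sigma$. It is a function of $\theta$.

\emph{Step 2: the coefficients of higher order.} The standard Gaussian array $G_{>j}=(G_i)_{i>j}$ has mutual information at most $B_n$ with $(\Omega_0,G_j,M)$. Apply Talagrand's inequality conditionally on this triple. It gives a standard Gaussian array $G'_{>j}$, independent of the triple, with $\E|G_{>j}-G'_{>j}|^2\le2B_n$. We construct it so that $(\theta,G'_{>j})$ is independent of $X$.

The monomials in~\eqref{eq:canonical} are orthonormal. Replacing $G_{>j}$ by $G'_{>j}$ therefore changes $g^\circ(X)$ by at most $2B_n/N_{j+1}\to0$ in mean square. Thus
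\[
Y=g_\Omega(X)+\sqrt{c_j}\,\widetilde G\Phi_j(X)+\sum_{i>j}\sqrt{c_i}\,G_i'\Phi_i(X)+o_P(1),
\]
where the function $g_\Omega$ is determined by $\Omega$ and $\E|g_\Omega(X)|^2\le k$.

\emph{Step 3: the variance of the error.} Given $\Omega$, the message $Z$ is a function of $X$. Append to it the point of $n^{-1}\mathbb Z^k\cap[-n,n]^k$ nearest to $g_\Omega(X)$. This adds $O(\log n)$ nats. Apply Lemma~\ref{lem:source} given $\Omega$, and use its notation. Let $\mathcal F$ be the $\sigma$-field generated by $(\theta,G'_{>j},\bar Z)$. Then
\[
Y=S^\circ+F+o_P(1),\qquad F=\sqrt{c_j}\,\widetilde G\xi_j+\sum_{i>j}\sqrt{c_i}\,G_i'\xi_i ,
\]
with $S^\circ$ measurable with respect to $\mathcal F$. Given $\Omega$, the three objects $(\widetilde G,U)$, $G'_{>j}$ and $(X,X')$ are independent.

Define a $k\times k$ matrix $\Gamma\succeq0$, determined by $(\Omega,U,\bar Z)$, through
\[
u^\top\Gamma u=c_j\,s_j(H^u)+|u|^2\sum_{i>j}c_i\,s_i(I).
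\]
Both $\E|F|^2$ and $\E\tr\Gamma$ are at most $2k$. Since $\E|\xi_i|^2\le1$ and $\sum_i c_i=1$, limits in the sums over $i$ may be taken term by term. For each fixed $u$, Lemmas~\ref{lem:source}(b) and~\ref{lem:mean} give $u^\top\Gamma u\ge u^\top V(\bar\Sigma)u-o_P(1)$. Both matrices are bounded in probability, so a finite net of unit vectors gives
\begin{equation}\label{eq:gamma}
\Gamma\succeq V(\bar\Sigma)-o_P(1)I_k .
\end{equation}

\emph{Step 4: the shape of the error.} Fix $u$ with $|u|\le1/\delta$. Put $\psi=\E[e^{\mathrm i\langle u,F\rangle}|\mathcal F]$ and $\psi_0=e^{-u^\top\Gamma u/2}$. Let $F'$ be $F$ with $X'$ in place of $X$. Then
\begin{equation}\label{eq:cf}
\E|\psi-\psi_0|^2=\E\,e^{\mathrm i\langle u,F-F'\rangle}-2\operatorname{Re}\E\,\psi_0e^{\mathrm i\langle u,F\rangle}+\E\psi_0^2 .
\end{equation}
In the first two terms, integrate out $G'_{>j}$ exactly. Then apply Lemma~\ref{lem:projection} given $\Omega$, with $\omega=(X,X')$ and, respectively,
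\[
\zeta=\sqrt{c_j}\,u\otimes(\xi_j-\xi_j'),\qquad \zeta=\sqrt{c_j}\,u\otimes\xi_j .
\]
The weight $a(U,\omega)$ consists of the factor produced by $G'_{>j}$ and, in the second term, $\psi_0$.

We check the hypotheses of that lemma. First, $\E|\zeta|^2\le4/\delta^2$. Next, for independent inputs $X,X^*$, the polynomial $\langle\Phi_j(X),\Phi_j(X^*)\rangle$ has second moment $1/N$. By hypercontractivity its $L^d$ norm is at most $d^jN^{-1/2}$. For either choice of $\zeta$, the product $\langle\zeta,\zeta^*\rangle$ is $c_j|u|^2$ times a signed sum of four terms. Each term is a copy of this polynomial or a conditional expectation of one. So the moment bounds hold, with constants depending only on $j,k,\delta$.

Up to an error of $\delta+o(1)$, the first term of~\eqref{eq:cf} is therefore
\[
\E\exp\Big(-\tfrac12c_j(\xi_j-\xi_j')^\top H^u(\xi_j-\xi_j')-\tfrac12|u|^2\sum_{i>j}c_i|\xi_i-\xi_i'|^2\Big).
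\]
By Lemma~\ref{lem:source}(a), this equals $\E\psi_0^2+o(1)$. In the same way, $\E\,\psi_0e^{\mathrm i\langle u,F\rangle}$ is within $\delta+o(1)$ of $\E\psi_0^2$. Hence $\limsup\E|\psi-\psi_0|^2\le3\delta$.

\emph{Step 5: the coupling.} Let $\delta=\delta_n\to0$ slowly enough that the preceding error terms still vanish, and that $\E|\psi-\psi_0|^2\to0$ for all rational $u$. The bounds on $\E|F|^2$ and $\E\tr\Gamma$ extend this to all $u$.

Convolve the law of $F$ given $\mathcal F$, and the law $\mathcal N(0,\Gamma)$, with $\mathcal N(0,\eta I_k)$. By Plancherel's theorem and dominated convergence, the $L^2$ distance between the two densities tends to zero in mean. Using the second moment bounds and then letting $\eta\to0$, we see that the $1$-Wasserstein distance between the original laws tends to zero in probability.

By~\eqref{eq:sigma} and compactness, $\bar\Sigma-\Sigma_n=o_P(1)$. Let $\Gamma_+$ be the positive part of $\Gamma-V(\Sigma_n)$. By~\eqref{eq:gamma}, $\Gamma=V(\Sigma_n)+\Gamma_++o_P(1)$. An optimal coupling given $\mathcal F$ now yields independent standard Gaussian vectors $W_n,W_n'$, jointly independent of $\mathcal F$, with
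\[
F=V(\Sigma_n)^{1/2}W_n+\Gamma_+^{1/2}W_n'+o_P(1).
\]
Taking $S_n=S^\circ+\Gamma_+^{1/2}W_n'$ proves the first assertion.

Finally, for independent inputs, $\sum_ic_i|\Phi_i(X)|^2\to1$ and $\sum_ic_i\langle\Phi_i(X),\Phi_i(X^*)\rangle\to0$ in probability. Expanding the square as in~\eqref{eq:cf} and integrating out $G$ shows that $\E[e^{\mathrm i\langle u,g^\circ(X)\rangle}|\theta]\to e^{-|u|^2/2}$ in $L^2$. Since $\Sigma_n$ is a function of $\theta$, the second assertion follows from~\eqref{eq:wide}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:achieve}]
\emph{Block quantisers.} Let $0<\sigma<1$. We claim that there is a finite-valued map $\chi:\R^m\to\R^m$, with rate per coordinate strictly below $\frac12\log(1/\sigma)$, such that for $w\sim\mathcal N(0,I_m)$,
\begin{equation}\label{eq:quantiser}
\E\chi(w)=0,\qquad\E\,\chi(w)\chi(w)^\top=\E\,w\chi(w)^\top=(1-\sigma')I_m,
\end{equation}
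where $\sigma'$ is as close to $\sigma$ as we wish.

Take a nearly optimal Gaussian codebook for a distortion slightly above $\sigma$~\cite{cover}, with $m=2^l$ large. Index the coordinates by $\mathbb F_2^l$, and close the codebook under the $2m^2$ maps $e_a\mapsto\pm(-1)^{a\cdot z}e_{a+z'}$, where $z,z'\in\mathbb F_2^l$. This adds $O((\log m)/m)$ to the rate. Let $\chi(w)$ be the centroid of the nearest-neighbour cell of $w$. Neither change increases the distortion. The maps form a group that contains $-I$ and commutes only with scalar matrices, which gives~\eqref{eq:quantiser}. Shannon's converse gives $\sigma'\ge\sigma$. For $\sigma=1$ we use $\chi=0$, at rate zero.

We apply these quantisers block by block. The $O(1)$ leftover coordinates are set to zero and affect no limit below.

\emph{The codec.} Rotate $\R^k$ so that $\Sigma$ is diagonal, which preserves the law of $G$. Quantise row $a$ of $G_j$ with $\sigma=\Sigma_{aa}$, and quantise $G_1,\dots,G_{j-1}$ with a small fixed $\sigma$. The first part costs either nothing or at most $b'N_j$ nats for some $b'<b$. The second, present only if $j\ge2$, costs $O(N_{j-1})$. The description thus fits within $B_n$. Put $\widehat G_i=0$ for $i>j$, and let $\Sigma_i'$ be the diagonal matrix of the values $\sigma'$ for the rows of $G_i$.

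Quantise $X$ to $\mu$ with $\sigma=e^{-2r}$, and put $q'=1-\sigma'$. By~\eqref{eq:scaling}, the unused part of $R_n$ tends to infinity. We use some of it to send the correction~\eqref{eq:correction}, which is bounded in probability, with error $o_P(1)$. Computing it takes $O(n^j)$ operations. The decoder's estimate $S_n=g^\circ(\mu)+\Delta+o_P(1)$ satisfies
\[
g^\circ(X)-S_n=\sum_i\sqrt{c_i}\,(G_i-\widehat G_i)\big(\Phi_i(X)-\Phi_i(\mu)\big)+o_P(1).
\]

\emph{The limit law.} By the law of large numbers and~\eqref{eq:kernel}, for each fixed $i$,
\[
|\Phi_i(X)|^2\to1,\qquad\langle\Phi_i(X),\Phi_i(\mu)\rangle\to q'^{\,i},\qquad|\Phi_i(\mu)|^2\to q'^{\,i}
\]
in probability. The largest coordinates of $\Phi_i(X)$ and $\Phi_i(\mu)$ tend to zero in probability. Large orders $i$ are uniformly negligible. Indeed, $\E|\Phi_i(X)|^2=1$, and Maclaurin's inequality gives $|\Phi_i(\mu)|^2\le(|\mu|^2/n)^i\le1$ for all $i$, with probability tending to one.

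Given $X$, both $g^\circ(X)$ and the sum above are linear in the independent centred blocks of $(G,\widehat G)$. By Lindeberg's theorem they are asymptotically jointly Gaussian. By~\eqref{eq:quantiser}, the covariance of the sum and its cross-covariance with $g^\circ(X)$ both tend to
\[
V'=\sum_ic_i(1-q'^{\,i})\Sigma_i' .
\]
So $S_n$ and $Y-S_n$ are asymptotically independent, and $(S_n,Y)$ tends to the Gaussian pair with noise $V'$. With suitable quantisers, $V'$ is within $\varepsilon$ of $V(\Sigma)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
First let $\ell$ be bounded. If $Y_n$ tends in law to $\mathcal N(0,I_k)$ and $Y_n'-Y_n=o_P(1)$, then
\begin{equation}\label{eq:transfer}
\E\sup_t|\ell(Y_n,t)-\ell(Y'_n,t)|\to0 .
\end{equation}
This follows from~\eqref{eq:regular}, Skorokhod's representation and bounded convergence. In particular, $\mathcal D$ is continuous.

\emph{Lower bound.} Apply Theorem~\ref{thm:converse}. Since $W_n$ is independent of $(\widehat T,S_n,\Sigma_n)$, Equation~\eqref{eq:transfer} gives
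\[
\E\,\ell(Y,\widehat T)\ge\E\inf_t\E_W\,\ell\big(S_n+V(\Sigma_n)^{1/2}W,t\big)-o(1).
\]
The pairs $(S_n,\Sigma_n)$ are tight, so every subsequence has a further one converging in law to some $(S,\Sigma)$. Given $\Sigma$, the sum $S+V(\Sigma)^{1/2}W$ is standard Gaussian. Dividing characteristic functions shows that $S\sim\mathcal N(0,I_k-V(\Sigma))$ given $\Sigma$. By Skorokhod's representation and~\eqref{eq:transfer}, the right side above tends to $\E\,\mathcal D(V(\Sigma))$, which is at least the stated minimum.

\emph{Upper bound.} Take the codec of Theorem~\ref{thm:achieve} for a minimising $\Sigma$, with limiting noise $V'$. The risk $\mathcal D(V')$ is approached by decision rules $\tau$ that take finitely many values and are continuous almost surely under the law of $S$. For such a rule, $\ell(y,\tau(s))$ is bounded and almost surely continuous under the limit law. Hence $\E\,\ell(Y,\tau(S_n))$ converges to the risk of $\tau$. Let $V'\to V(\Sigma)$ and use the continuity of $\mathcal D$.

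For squared error, $\mathcal D(V)=\tr V$. In the lower bound we may assume that $\widehat T$ is bounded in $L^2$, and include it in the subsequential limit. Fatou's lemma then bounds the limiting distortion below by $\E|\widehat T-S|^2+\E\tr V(\Sigma)$. In the upper bound, let $\tau$ be the projection on a large ball. The risks converge because $|Y|^2$ is uniformly integrable, since $Y$ tends in law to $\mathcal N(0,I_k)$ and $\E|Y|^2\to k$.
\end{proof}

\begin{proof}[Proof of Corollaries~\ref{cor:closed}--\ref{cor:bottleneck}]
The risk $\mathcal D$ is nondecreasing in the order $\preceq$, since a Gaussian pair with more noise is a degraded observation.

For Corollary~\ref{cor:closed}, we have $\tr\Sigma\ge k(\det\Sigma)^{1/k}\ge ke^{-2b/k}$, with equality at $\Sigma=e^{-2b/k}I_k$. For $k=1$, the best rule is the sign of $S$. It errs with probability $\frac1\pi\arccos\sqrt{1-v}=\frac1\pi\arcsin\sqrt v$.

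For Corollary~\ref{cor:linear}, suppose that $R_n/n\to0$ along a subsequence. The lower bound in Theorem~\ref{thm:main} uses only the hypotheses of Theorem~\ref{thm:converse}. It applies with $r=0$ and some finite $b$, where $v\ge\sum_{i>j}c_i$.

For Corollary~\ref{cor:depth}, take $j=1$ and $b=0$. Then $\Sigma=I_k$ and $V(\Sigma)=(1-\kappa(q))I_k$. The codec of Theorem~\ref{thm:achieve} has $\widehat G_1=0$ and sends only $\mu$.

For Corollary~\ref{cor:bottleneck}, monotonicity lets us choose a minimiser $\Sigma^*$ in Theorem~\ref{thm:main} with $\det\Sigma^*=e^{-2b}$. Put $Q=(\Sigma^*)^{-1}$. As in the squared error case above, the least weighted error is asymptotically at most $\tr(QV(\Sigma^*))$. So every subsequential limit of $(\widehat Y,S_n,\Sigma_n)$ satisfies
\[
\E(\widehat Y-S)^\top Q(\widehat Y-S)+\E\tr\big(QV(\Sigma)\big)\le\tr\big(QV(\Sigma^*)\big).
\]
On $\mathcal S(b)$ we have $\tr(Q\Sigma)\ge k$, with equality only at $\Sigma^*$. Hence $\widehat Y=S$ and $V(\Sigma)=V(\Sigma^*)$ almost surely in the limit. Thus $(\widehat Y,Y)$ tends to the Gaussian pair with noise $V(\Sigma^*)$, and the decision rules from the upper bound apply.
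\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:net}]
The Hermite expansion of $\phi$ shows that $\kappa$ has nonnegative coefficients, with $\kappa(0)=0$ and $\kappa(1)=1$. Let $m=\min_{l\ge1}m_l$.

Fix two nonzero inputs. Let $e_l$ be the expected distance between their normalised $2\times2$ Gram matrix at layer $l$ and its infinite-width value. Given the previous Gram matrix $A$, the next is an average of $m_l$ independent terms with mean $\E\,\phi(A^{1/2}w)\phi(A^{1/2}w)^\top$. Since $\phi$ is Lipschitz and the matrix square root is $\frac12$-H\"older,
\[
e_l\le C\big(m^{-1/2}+\sqrt{e_{l-1}}+e_{l-1}\big),\qquad e_0=0 .
\]
So $e_L=O(m^{-2^{-L}})$ uniformly over the inputs, which is smaller than every power of $1/n$.

Given $\theta_0$, the coordinates of $g$ are independent centred Gaussian functions. Let $\mathcal K$ be their covariance operator on $L^2(\mathcal N(0,I_n))$, and let $\mathcal K^\circ$ be that of a coordinate of $g^\circ$. Let $\mathcal K^\infty$ be the operator with kernel $\kappa(\langle x,x'\rangle/(|x||x'|))$. The operators $\mathcal K^\infty$ and $\mathcal K^\circ$ have feature maps $(\sqrt{c_i}(x/|x|)^{\otimes i})_i$ and $(\sqrt{c_i}\,\iota\Phi_i(x))_i$. Their mean squared distance tends to zero, so $\|\mathcal K^\infty-\mathcal K^\circ\|_{\rm tr}\to0$ in trace norm.

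Let $\Pi$ project on the multilinear monomials of degree at most $d$. In the monomial basis, $\Pi(\mathcal K-\mathcal K^\infty)\Pi$ has $O(n^{2d})$ entries, each of expected absolute value $O(m^{-2^{-L}})$. Its trace norm thus tends to zero in mean. Also $\tr\mathcal K\to1$ in mean, so $\E\tr((I-\Pi)\mathcal K)\to\sum_{i>d}c_i$. By Cauchy--Schwarz,
\[
\|\mathcal K-\Pi\mathcal K\Pi\|_{\rm tr}\le2\big(\tr\mathcal K\cdot\tr((I-\Pi)\mathcal K)\big)^{1/2},
\]
and likewise for $\mathcal K^\circ$. Letting $d\to\infty$ gives $\E\|\mathcal K-\mathcal K^\circ\|_{\rm tr}\to0$.

The Powers--St\o rmer inequality~\cite{ps} states that $\|\mathcal K^{1/2}-(\mathcal K^\circ)^{1/2}\|_{\rm HS}^2\le\|\mathcal K-\mathcal K^\circ\|_{\rm tr}$. For each output coordinate, apply both square roots to the same white noise, independent of $\theta_0$. The coefficients of this noise on the multilinear monomials define $G$, and~\eqref{eq:wide} follows. Finally, draw $\mathbf W_{L+1}$ from its conditional law given $(\theta_0,g)$.

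The parameter $\theta$ now consists of the weights and auxiliary randomness. This randomness can be represented by a variable independent of the weights, and fixed at a value no worse than the average. It therefore does not change $D_n$.
\end{proof}

\end{document}
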